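# The Exact Expressive Power of Planar Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows built from simple layers can approximate any density as their depth grows. Kong and Chaudhuri (2020) asked whether finitely many planar or Sylvester flows with arbitrary non-linearities can transform between distributions exactly. We prove that fewer than $300d$ planar flows, with fixed weights and continuous non-linearities, transform any almost everywhere positive density on $\mathbb R^d$ exactly into any other. Every layer is a homeomorphism, the usual log-likelihood formula holds, and linear depth is necessary. We also prove that non-differentiable layers cannot be avoided. There is a continuous positive density that no finite composition of planar, Sylvester, affine coupling or affine autoregressive layers generates from a Gaussian, if their free functions are differentiable almost everywhere.

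## 1 Introduction

A normalizing flow represents a distribution as the image of a simple one under a composition of invertible layers. One of the simplest layers is the planar flow $z\mapsto z+uh(w^\top z+b)$, a single neuron with a skip connection (Rezende and Mohamed, 2015). Sylvester flows use several neurons in one layer (van den Berg et al., 2018).

Kong and Chaudhuri (2020) showed that in one dimension a single planar flow transforms any positive density into any other. In higher dimensions they found obstructions for ReLU non-linearities, and for smooth flows with fewer than $d$ neurons in total. They left open whether finitely many Sylvester flows with arbitrary non-linearities can transform between any two distributions. A count of degrees of freedom suggests that they cannot: the target is a function of $d$ variables, while the flow contains finitely many functions of one variable.

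We show that the answer depends on whether the non-linearities must be differentiable. We make three contributions.

First, we prove that with continuous non-linearities the answer is yes. One fixed architecture with fewer than $300d$ planar flows transforms any almost everywhere (a.e.) positive density exactly into any other. We need no assumption on smoothness or tails. Only ten layers change volume, so the log-likelihood has ten correction terms in every dimension.

Second, we prove that with a.e. differentiable non-linearities the answer is no, at every depth. The same counterexample applies to affine coupling and affine autoregressive flows with arbitrary a.e. differentiable conditioners.

Finally, we deduce that $\Theta(d)$ planar flows with smooth non-linearities are necessary and sufficient for universal approximation in total variation. The depth depends neither on the target nor on the accuracy.

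### 1.1 Related Work

The closest work on flows is that of Ruiz-Balet and Zuazua (2024). They prove $L^1$ approximate controllability of the continuity equation driven by one ReLU neuron with piecewise constant weights. This implies that ReLU planar flows are universal approximators when depth is unlimited. Their exact result is confined to $d=1$.

Álvarez-López et al. (2025) extend the approximation to relative entropy, and Geshkovski and Ruiz-Balet (2026) approximate a map and its pushforward together. Álvarez-López et al. (2026) study distributional universality for other activations. These works concern approximation, and they allow the number of layers to grow with the accuracy.

Our architecture separates volume-preserving layers from layers that stretch one coordinate. This separation appears in Geshkovski and Ruiz-Balet (2026), and in a radial form in Draxler et al. (2024). Section 5 discusses the mathematical sources of our methods.

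## 2 Preliminaries

### 2.1 Definitions and Notation

Throughout, $d\ge2$, and $\mathcal D$ is the set of probability densities on $\mathbb R^d$ with the $L^1$ metric. We write $|E|$ for Lebesgue measure.

A **flow** is a homeomorphism $f$ of $\mathbb R^d$ such that $f$ and $f^{-1}$ map null sets to null sets. The pushforward $q\mapsto f\#q$ is then a linear isometry of $L^1$. Kong and Chaudhuri include a.e. differentiability in their definition. We keep it as a separate hypothesis, because it decides the answer.

**Planar flows** are flows of the form $z+uh(w^\top z+b)$, with $u,w\in\mathbb R^d$, $b\in\mathbb R$ and a non-linearity $h:\mathbb R\to\mathbb R$.

**Sylvester flows** of flow dimension $m<d$ are flows of the form $z+Ah(B^\top z+b)$, with $A,B\in\mathbb R^{d\times m}$ and $h$ applied to each coordinate. Planar flows are the case $m=1$.

Different layers may have different non-linearities.

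### 2.2 Problem Statement

**Q1 (Exact transformation).** For which $p,q$ is there a finite composition $f$ of such layers with $f\#q=p$, and how many layers are needed?

**Q2 (Approximation).** How many layers with smooth non-linearities are needed to make $\|f\#q-p\|_1$ arbitrarily small?

### 2.3 Additional Definitions and Notations

We use two kinds of planar flows.

- A **shear** is $x\mapsto x+e_ih(x_j)$, with $i\ne j$ and $h$ continuous. We say that it *reads* $x_j$. It preserves volume by Fubini's theorem, whether or not $h$ is differentiable.
- A **stretch** is $x\mapsto(\varphi(x_1),x_2,\dots,x_d)$, where $\varphi$ is a locally absolutely continuous increasing bijection of $\mathbb R$ with $\varphi'>0$ a.e. It is planar with $u=w=e_1$ and $h(s)=\varphi(s)-s$. Its inverse is again a stretch.

A **stage** consists of $d-1$ commuting shears. It either gathers into the first coordinate or scatters from it:
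$$\mathsf G:\ x_1\leftarrow x_1+\sum_{j\ge2}h_j(x_j),\qquad\qquad \mathsf S:\ x_j\leftarrow x_j+h_j(x_1)\quad(j\ge2).$$
The inverse of a stage is a stage of the same type. We list layers in the order in which they are applied.

### 2.4 Challenges

The natural way to turn approximation into equality is to correct the remaining error repeatedly. At bounded depth, every correction must be made inside the existing layers. These are already non-linear, so a change in one layer cannot simply be undone in another. Each change also affects whole hypersurfaces, while the error may be an arbitrary function of $d$ variables.

The corrections must also converge to a flow. Shears may change only slightly in the uniform norm on compact sets. The derivatives of stretches may change only slightly in $L^1$ on compact sets, since otherwise the limit could be singular and the likelihood formula would fail.

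## 3 Exact Transformation for $d>1$

### 3.1 Continuous Non-linearity

**Theorem 3.1 (Exact Universality).** *There is a fixed sequence of $294$ stages and $10$ stretches with the following property. For every $d\ge2$ and all a.e. positive $p,q\in\mathcal D$, the non-linearities can be chosen so that the composition $f$ satisfies*
$$f\#q=p.$$
*Thus $f$ consists of fewer than $300d$ planar flows with continuous non-linearities. For almost every $z$,*
$$\log p(f(z))=\log q(z)-\sum_{k=1}^{10}\log\varphi_k'\big(z^{(k)}_1\big),\tag{1}$$
*where $z^{(k)}$ is the input to the $k$-th stretch.*

A flow preserves a.e. positivity, so the theorem identifies the reachable set.

**Corollary 3.1.1.** *A density is the image of a non-degenerate Gaussian under finitely many planar or Sylvester flows if and only if it is positive a.e.*

**Remark.** Each stage is an additive coupling layer (Dinh et al., 2014). It is also a single Sylvester flow with $m=d-1$, if each neuron may have its own non-linearity. Counted this way, the depth is $304$ in every dimension.

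The proof has three steps.

1. A block of twenty stages, which we call a *mixer*, can rearrange the fine structure of a density almost arbitrarily (Lemma A.2). It needs only a uniformly small change to its current non-linearities. It works by using the low-order digits of the coordinates as registers.
2. With mixers between the other layers, only local histograms of density values matter. We use this to show that small changes to any parameters of a half-depth network approximate every density in some open subset of $\mathcal D$ (Proposition A.1).
3. We refine two half-depth networks alternately, one applied to $q$ and one to $p$. In the limit they have the same output. Composing the first with the inverse of the second gives $f$.

### 3.2 Differentiable Non-linearity

Our negative result covers a larger class of layers. A flow has **low arity** if it has the form
$$x\mapsto A_0x+\sum_{i=1}^k h_i(B_ix)\,(A_ix+c_i),\tag{2}$$
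where $A_i\in\mathbb R^{d\times d}$, $c_i\in\mathbb R^d$, each $B_i$ is a linear map onto $\mathbb R^{k_i}$ with $1\le k_i\le d-1$, and $h_i:\mathbb R^{k_i}\to\mathbb R$.

This includes planar, Sylvester, Householder and all invertible affine layers. It also includes affine coupling layers (Dinh et al., 2017) and affine autoregressive layers (Papamakarios et al., 2017), whose scales and shifts depend on at most $d-1$ coordinates.

**Theorem 3.2 (No Exact Universality with Differentiable Layers).** *Let $q\in\mathcal D$ be continuous and positive, and let $\epsilon>0$. There is a continuous positive $p\in\mathcal D$ with $|p/q-1|\le\epsilon$ such that $f\#q\ne p$ for every finite composition $f$ of low-arity flows whose functions $h_i$ are differentiable a.e.*

The theorem places no bound on depth, width, weights or Lipschitz constants. For this $p$, any representation from Theorem 3.1 must contain a shear that is non-differentiable on a set of positive measure.

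In the proof, an a.e. differentiable flow agrees with a Lipschitz network on a set of positive measure. Near that set, the errors between the two pushforwards are summable over dyadic scales. Lipschitz networks have too little metric entropy to follow a generic continuous density so closely.

## 4 Approximation Capacity

**Theorem 4.1 (Universal Approximation at Linear Depth).** *For all $p,q\in\mathcal D$ and $\epsilon>0$, there is a composition $f$ of fewer than $150d$ planar $C^\infty$ diffeomorphisms with $\|f\#q-p\|_1\le\epsilon$.*

*If $q=\mathcal N(0,I)$ and $p=\mathcal N(0,4I)$, every composition $f$ of Sylvester flows of total flow dimension less than $d$ satisfies*
$$\|f\#q-p\|_1\ge\|\mathcal N(0,1)-\mathcal N(0,4)\|_1>0.$$

The lower bound is elementary and parallels the rank obstruction of Kong and Chaudhuri. It shows that the depth in Theorem 3.1 also has the optimal order.

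## 5 Additional Related Work

### 5.1 Normalizing Flows

Coupling flows are universal in weak convergence (Teshima et al., 2020), and three affine couplings suffice in Wasserstein distance (Koehler et al., 2021). Draxler et al. (2024) study well-conditioned couplings. Theorem 3.2 shows that for affine couplings with differentiable conditioners, these results cannot be strengthened to exact representation.

### 5.2 Superpositions, Shears and Homeomorphic Measures

Oxtoby and Ulam (1941) proved that non-atomic, fully supported probability measures on a cube that vanish on its boundary are related by a homeomorphism. For densities on $\mathbb R^d$, Theorem 3.1 builds such a homeomorphism from $O(d)$ functions of one variable.

Theorems 3.1 and 3.2 are transport counterparts of the superposition theorem of Kolmogorov (1957) and the impossibility theorem of Vitushkin (1954). Kolmogorov's representation does not have invertible layers, and we do not use it. Abért and Keleti (2002) write every permutation of the plane with $209$ shears, but their functions are arbitrary and need not be measurable. Burago and Kleiner (1998) and McMullen (1998) construct densities that are not Jacobians of bi-Lipschitz maps. The flows in Theorem 3.2 need not be locally Lipschitz.

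We borrow several ideas:

- Baire category proofs of superposition theorems go back to Hedberg (1971) and Kahane (1975). Passing from generic targets to all targets by doubling the depth is the device behind the theorem of Pettis (1950).
- Our local histograms are Young measures (see Ball, 1989).
- Computing in registers with arbitrary initial contents follows Ben-Or and Cleve (1992) and Buhrman et al. (2014).
- The proof of Theorem 3.2 combines the entropy method of Vitushkin and Kolmogorov with the summation underlying the Marcinkiewicz integral (Stein, 1970).

## 6 Conclusions

Planar flows of depth $O(d)$ transform exactly between all a.e. positive densities, and they keep an exact likelihood formula. If the non-linearities must be a.e. differentiable, no finite depth suffices, although $O(d)$ smooth layers still approximate every density.

These results concern expressive power only. The non-linearities depend on $p$ and $q$, and we give no bound on their complexity or conditioning. We have not optimized the constant $300$. Our counterexample is only known to be continuous, and we do not determine which smooth targets are reachable with differentiable layers.

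## A Appendix

### A.1 Proof of Theorems 3.1 and 4.1

A **mixer** is the sequence of twenty stages
$$\mathsf M=\mathsf{GSG}\ \ \mathsf{SGGSGSG}\ \ \mathsf{GSGSGGS}\ \ \mathsf{GSG}.$$
The **half network** is
$$(\mathsf{GS})\ \mathsf M\ \mathsf T_1\ \mathsf M\ \mathsf T_2\ \mathsf M\ \mathsf T_3\ \mathsf M\ (\mathsf{GSG})\ \mathsf M\ \mathsf T_4\ \mathsf M\ \mathsf T_5\ \mathsf M\ (\mathsf{SG}),$$
where the $\mathsf T_k$ are stretches. We call the three parenthesized parts the *input*, *routing* and *output* blocks. There are $147$ stages in total.

Let $\Theta$ be the space of its non-linearities, and $f_\theta$ the flow given by $\theta\in\Theta$. Shear functions carry the topology of locally uniform convergence. A stretch is identified with $(\varphi(0),\varphi')\in\mathbb R\times L^1_{\rm loc}$.

Stretches form a $G_\delta$ set. Indeed, on the closed cone $\varphi'\ge0$ the quantity $|\{\varphi'=0\}\cap[-k,k]|$ is upper semicontinuous, and surjectivity is a countable intersection of open conditions. Hence $\Theta$ is completely metrizable.

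Call $\theta$ **tame** if its shear functions are smooth with compact support, and each $\varphi$ is smooth with $\varphi'>0$ and $\varphi'=1$ outside a compact set. Tame parameters are dense. Their layers are bi-Lipschitz and move points a bounded distance.

The map $\Phi_q(\theta)=f_\theta\#q$ is continuous. To see this, let the parameters of one layer converge. The pullbacks of a continuous density converge locally in measure and keep their integral, so they converge in $L^1$. Since pullbacks are isometries, the convergence extends to all of $L^1$, and then to inverses and compositions. The same argument applies to measurable shear functions that converge locally in measure.

**Proposition A.1.** *Let $q\in\mathcal D$.*

*(a) $\Phi_q(\Theta)$ is dense in $\mathcal D$.*

*(b) If $q>0$ a.e., then $\overline{\Phi_q(U)}$ has non-empty interior in $\mathcal D$ for every non-empty open $U\subset\Theta$.*

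*Proof of Theorem 3.1.* Fix a complete metric on $\Theta$. We construct non-empty open sets $U_n,V_n\subset\Theta$ and $O_n\subset\mathcal D$ with
$$O_n\subset\overline{\Phi_q(U_n)}\cap\overline{\Phi_p(V_n)},\qquad \operatorname{diam}O_n\le1/n.$$
By (a), we can start with $U_1=V_1=\Theta$.

Given these sets, choose a ball $U_{n+1}$ of radius at most $1/n$ whose closure lies in the non-empty open set $U_n\cap\Phi_q^{-1}(O_n)$. By (b), the interior of $\overline{\Phi_q(U_{n+1})}$ is non-empty. It lies in $\overline{O_n}$, so it meets $O_n$ in a non-empty open set $O'$.

Next choose a ball $V_{n+1}$ of radius at most $1/n$ whose closure lies in $V_n\cap\Phi_p^{-1}(O')$. In the same way, (b) gives a non-empty open set $O_{n+1}\subset O'\cap\overline{\Phi_p(V_{n+1})}$. Shrink it to the required diameter.

By completeness, there are $\theta\in\bigcap U_n$ and $\theta'\in\bigcap V_n$. Both $\Phi_q(\theta)$ and $\Phi_p(\theta')$ lie in every $O_n$, so they are equal. Hence $f=f_{\theta'}^{-1}\circ f_\theta$ transforms $q$ into $p$. It has $294(d-1)+10$ planar layers. Formula (1) follows because shears preserve volume, and stretches obey the change-of-variables formula for absolutely continuous functions. ∎

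*Proof of Theorem 4.1.* The upper bound follows from (a), the continuity of $\Phi_q$ and the density of tame parameters. The depth is $147(d-1)+5$.

For the lower bound, choose a unit vector $v$ orthogonal to the columns of all the matrices $A$. Then $v^\top f(z)=v^\top z$, so the marginal of $f\#q$ along $v$ is $\mathcal N(0,1)$. Taking marginals does not increase $L^1$ distance. ∎

### A.2 Proof of Proposition A.1

**Admissible parameters.** For (b), fix a tame point of $U$, called the *base*, with functions $h^0$ and $\varphi^0$. Choose an integer $R\ge1$ and $\varepsilon>0$ such that $U$ contains all parameters satisfying, in every layer,
$$|h-h^0|\le\varepsilon\ \text{ on }[-R,R],\qquad \varphi(0)=\varphi^0(0),\qquad\int_{-R}^R|\varphi'-(\varphi^0)'|\le\varepsilon .$$
Call these parameters *admissible*. We also admit measurable shear functions that satisfy the first bound. Each is a local limit in measure of continuous admissible functions, so the resulting densities still lie in $\overline{\Phi_q(U)}$.

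For (a), the base is the identity and all parameters are admissible. We call this the *unconstrained case*.

**States.** The *lift* $\hat\rho$ of a non-negative $\rho\in L^1$ is the image of the measure $\rho\,dx$ under $x\mapsto(x,\log\rho(x))$. A *state* is a finite measure $m$ on $\mathbb R^d\times\mathbb R$ of the form
$$m(dx,dt)=e^t\,m_x(dt)\,dx,\qquad m_x(\mathbb R)\le1 .$$
The *histogram* $m_x$ records the fraction of the volume at $x$ that carries each log-density $t$. The remaining volume is empty. A lift has histogram $\delta_{\log\rho(x)}$ where $\rho>0$, and histogram $0$ elsewhere.

For states and their differences, $\|m\|$ is the total variation norm and
$$\operatorname{occ}(m)=\operatorname*{ess\,sup}_x|m_x|(\mathbb R)$$
is the *occupancy*. States converge weakly, that is, against bounded continuous functions. This convergence is metrizable.

An *extended density* is a non-negative $\rho\in L^1(\mathbb R^d\times[0,1)^d)$. Its lift is the image of $\rho\,dx\,d\omega$ under $(x,\omega)\mapsto(x,\log\rho(x,\omega))$. We use four facts.

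**(F1)** If $|F|\le1$ and $F$ is $1$-Lipschitz, then $|\int F\,d\hat\rho-\int F\,d\hat\sigma|\le2\|\rho-\sigma\|_1$. This holds because $u\mapsto uF(x,\log u)$ is $2$-Lipschitz. It also holds for extended densities.

**(F2)** If $\hat\sigma_n\to\hat\rho$ for functions $\sigma_n,\rho$ on $\mathbb R^d$, then $\sigma_n\to\rho$ in $L^1$. Indeed, for $0\le g\in C_c$, testing against $\min(1,g(x)e^{-t})$ gives $\int\min(\sigma_n,g)\to\int\min(\rho,g)$. The masses also converge, so $\|\sigma_n-g\|_1\to\|\rho-g\|_1$. Now let $g\to\rho$.

**(F3)** If $J\subset[0,1)^d$ is a box and $\operatorname{occ}(m)\le|J|$, then $m$ is the lift of an extended density supported in $\mathbb R^d\times J$. It is built from the quantile functions of $m_x$. Lifts add when the boxes are disjoint.

**(F4)** If an extended density $\rho$ is a finite combination of indicators of boxes, the lifts of $\rho^{(n)}(x)=\rho(x,\{nx\})$ converge to $\hat\rho$. Here $\{\cdot\}$ is the fractional part. With (F1) and (F3), this shows that every state is a limit of lifts of functions on $\mathbb R^d$.

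Let $m^\tau$ be the image of $m$ under $t\mapsto t+\tau$. It has the same mass as $m$, and $\operatorname{occ}(m^\tau)=e^{-\tau}\operatorname{occ}(m)$.

A tame flow $b$ acts on states through $(x,t)\mapsto(b(x),t-\log\det J_b(x))$, and $b\hat\rho=\widehat{b\#\rho}$. The histogram of $bm$ at $b(x)$ is a translate of $m_x$. This action therefore preserves both norms and commutes with $m\mapsto m^\tau$.

We identify states at different depths of the network through the base maps. Unless we say otherwise, they are written at the entrance of the routing block.

**Definition A.1.** For a consecutive block of layers, write $m\rightsquigarrow m'$ if there are non-negative $\rho_n\in L^1$ and admissible maps $g_n$ of that block such that $\hat\rho_n\to m$ at its entrance and $\widehat{g_n\#\rho_n}\to m'$ at its exit.

This relation is closed under weak limits, by a diagonal argument. Using the base map gives $m\rightsquigarrow m$.

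**Lemma A.2 (Mixing).** *Let $b$ be the base map of a mixer. If $\hat\rho_n\to m$ at its entrance and $\hat\sigma_n\to bm$, then there are admissible maps $g_n$ of the mixer with $\|g_n\#\rho_n-\sigma_n\|_1\to0$.*

By (F1), it follows that $\rightsquigarrow$ is transitive across blocks separated by a mixer.

**Lemma A.3 (Elementary Moves).**

*(i) In a block of stages, replace each shear function by a measurable family $h(s,\omega)$, admissible for each $\omega\in[0,1)$. For $\omega\in[0,1)^d$, let a shear that reads $x_j$ use $h(x_j,\omega_j)$. Let $g_\omega$ be the resulting map, and put $G(x,\omega)=(g_\omega(x),\omega)$. For every extended density $\rho$ at the entrance, $\hat\rho\rightsquigarrow\widehat{\rho\circ G^{-1}}$, with the second state written at the exit.*

*(ii) There is $\gamma\in(0,1)$ such that the following holds for each of the five stretches. Suppose that finitely many states $m_i$ and numbers $\ell_i>0$, $\tau_i\in\mathbb R$ satisfy*
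$$\operatorname{occ}(m_i)\le\ell_i,\qquad\sum\ell_i<1,\qquad\sum\ell_ie^{-\tau_i}<1,\qquad\sum\ell_i|e^{-\tau_i}-1|\le2\gamma .$$
*Then $\sum m_i\rightsquigarrow\sum m_i^{\tau_i}$ and $\sum m_i^{\tau_i}\rightsquigarrow\sum m_i$. In the unconstrained case the last inequality is not needed.*

Define the averaging operator
$$\mathcal Am=\frac1\gamma\int_\gamma^{2\gamma}m^\tau\,d\tau.$$
Apply (ii) to $k$ copies of $m/(k+1)$, with $\ell_i=1/(k+1)$ and $\tau_i=\gamma(1+i/k)$. Letting $k\to\infty$ shows that, across any stretch,
$$m\rightsquigarrow\mathcal Am\qquad\text{and}\qquad\mathcal Am\rightsquigarrow m.\tag{3}$$
The operator $\mathcal A$ preserves mass, and $\operatorname{occ}(\mathcal Am)\le e^{-\gamma}\operatorname{occ}(m)$. It therefore frees a fixed fraction of the volume.

**Lemma A.4 (Repair).** *Let $m^*$ be a state whose $x$-marginal has full support. There is $\delta>0$ such that $m_0\rightsquigarrow m_1$ across the block from $\mathsf T_2$ to $\mathsf T_4$ whenever*
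$$\|m_0\|=\|m_1\|,\qquad\operatorname{occ}(m_i)\le e^{-\gamma},\qquad\operatorname{occ}(m_0-m_1)\le\gamma/8,\qquad\|m_i-m^*\|\le\delta .$$
*In the unconstrained case the last two conditions are not needed.*

Next we add noise to the input block. Let $a_j$ and $b_j$ be the base functions of its two stages. Let $\xi_1,\dots,\xi_d$ be independent with density $k_\sigma(s)=\sigma^{-1}(1-|s|/\sigma)_+$, and put
$$y_1=x_1+\sum_{j\ge2}a_j(x_j)+\xi_1,\qquad y_j=x_j+b_j(y_1)+\xi_j\quad(j\ge2).$$
The transition density is
$$K_\sigma(x,y)=k_\sigma\Big(y_1-x_1-\sum_{j\ge2}a_j(x_j)\Big)\prod_{j\ge2}k_\sigma\big(y_j-x_j-b_j(y_1)\big).$$
It is continuous and integrates to one in each of $x$ and $y$. It vanishes unless $y$ is within $O(\sigma)$ of the base image of $x$. Define a mass-preserving operator on states by
$$(N_\sigma m)_y=\int K_\sigma(x,y)\,m_x\,dx.$$
The inverse of the output block also has type $\mathsf{GS}$. It defines $K'_\sigma$ and $N'_\sigma$ in the same way.

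For $q>0$ a.e., set
$$\bar m=N_\varepsilon\hat q,\qquad m^*=\mathcal A\bar m .$$
Every histogram of $\bar m$ is a probability measure, and it depends weakly continuously on the point. The $x$-marginal of $m^*$ has full support.

**Lemma A.5 (Blurring).** *For every compact $K\subset\mathbb R^d$ and $\eta>0$, there are $\sigma\in(0,\varepsilon]$ and a non-empty open set $O\subset\mathcal D$ such that every output density $\rho\in O$ satisfies*
$$\operatorname{occ}\big(1_K(\mathcal AN'_\sigma\hat\rho-m^*)\big)\le\eta,\qquad\|\mathcal AN'_\sigma\hat\rho-m^*\|\le\eta .$$

*Proof of Proposition A.1.* If $\hat q\rightsquigarrow\hat\rho$ across the half network, then (F2) and the isometry property give admissible maps $g_n$ with $g_n\#q\to\rho$. So it suffices to establish this relation.

(a) By (3) and Lemma A.4, $\hat q\rightsquigarrow\mathcal A\hat q\rightsquigarrow\mathcal A\hat\rho\rightsquigarrow\hat\rho$ for every $\rho\in\mathcal D$.

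(b) Lemma A.5 controls occupancy only on a compact set. We therefore spread the tails of both densities thinly over a large region.

Take $\delta$ from Lemma A.4. Let $C$ be a sufficiently large constant depending only on $d$, $\varepsilon$ and the base. Choose $T\ge R$ so large that $C/T\le\gamma/32$ and $m^*$ has mass at most $\delta/8$ outside $K_0=[-T+C,T-C]^d$. Apply Lemma A.5 with
$$K=[-2T-C,2T+C]^d,\qquad\eta=\min(\gamma/32,\delta/8).$$
Fix an a.e. positive $\rho\in O$. Such densities are dense in $O$. Choose balls $E,E'\supset K$ with $\int_Eq=\int_{E'}\rho$. They can be taken arbitrarily large.

Let $\zeta:\mathbb R\to[0,1]$ be $1/T$-Lipschitz, equal to $1$ on $[-T,T]$ and $0$ outside $[-2T,2T]$. Put $Z(y)=\prod_j\zeta(y_j)$.

Run the input block with noise of size $\varepsilon$. Modify each shear of its first stage, and the shear of its second stage that changes $x_2$, as follows. On reading $s$, it makes with probability $1-\zeta(s)$ an additional *jump*, uniform in $[0,\Lambda]$. All these choices are independent. They fit Lemma A.3(i), since one variable $\omega_j$ can encode finitely many independent variables. They are admissible because $\zeta=1$ on $[-R,R]$.

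Applying that lemma to $q1_E$ gives
$$\widehat{q1_E}\rightsquigarrow u_0+e_0,$$
where $u_0$ is the part that makes no jump. At the exit of the block, its histogram is
$$\int K_\varepsilon(x,y)\,\zeta(y_1)\prod_{j\ge2}\zeta(x_j)\ \hat q_x\,dx .$$
The restriction to $E$ plays no role here, because the integrand vanishes for $x\notin K$. The base and the noise move points a bounded distance. Hence $u_0\le\bar m$, with equality over $K_0$, and
$$\operatorname{occ}(u_0-Z\bar m)\le C/T.$$

The occupancy of $e_0$ at $y$ is the probability that $g_\omega^{-1}(y)\in E$ and some jump occurs. Condition on all random variables except the length of one jump. That length must then lie in an interval of length at most $\operatorname{diam}E$. Thus $\operatorname{occ}(e_0)\le d\operatorname{diam}(E)/\Lambda$.

Apply the same construction to the inverse of the output block, with noise $\sigma$. This gives $u_1+e_1\rightsquigarrow\widehat{\rho1_{E'}}$. The same estimates hold with $N'_\sigma\hat\rho$ in place of $\bar m$.

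Put $m_i=\mathcal A(u_i+e_i)$. These states have equal mass and occupancy at most $e^{-\gamma}$. Since $Z$ vanishes outside $K$, for large $\Lambda$ we have
$$\operatorname{occ}(m_0-m_1)\le2C/T+\eta+O(1/\Lambda)\le\gamma/8 .$$
Moreover, $\|e_0\|\le1-\|u_0\|=\|\bar m-u_0\|\le\delta/8$. In the same way, $\|e_1\|\le\|N'_\sigma\hat\rho-u_1\|\le\delta/8+\eta$. Therefore $\|m_i-m^*\|\le\delta/4+3\eta\le\delta$.

Lemma A.4, (3) and transitivity now give
$$\widehat{q1_E}\rightsquigarrow u_0+e_0\rightsquigarrow m_0\rightsquigarrow m_1\rightsquigarrow u_1+e_1\rightsquigarrow\widehat{\rho1_{E'}}.$$
Letting $E$ and $E'$ increase to $\mathbb R^d$ yields $\hat q\rightsquigarrow\hat\rho$. Hence $O\subset\overline{\Phi_q(U)}$. ∎

#### Proof of Lemma A.2

We reduce the lemma to a statement about colorings. Write $\operatorname{av}_LF(x)$ for the average of $F$ over $x+[0,L)^d$.

A *$\delta$-lattice mixer* has compactly supported shear functions that are constant on each interval $[k\delta,(k+1)\delta)$ and take values in $\delta\mathbb Z$. It permutes the grid cells of side $\delta$ by translations.

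**Lemma A.6 (Matching Colors).** *Let $L<\delta\le1$ be powers of two, and let $W$ be a $\delta$-lattice mixer. Let $\chi,\chi':\mathbb R^d\to\{0,\dots,k\}$ be measurable and vanish outside a bounded set. For every $\eta>0$, there is a mixer $g$ whose measurable shear functions are uniformly within $L$ of those of $W$, such that*
$$|\{\chi'\circ g\ne\chi\}|\le\sum_{c=1}^k\big\|\operatorname{av}_L(1_{\chi=c}-1_{\chi'\circ W=c})\big\|_1+CL/\delta+\eta .$$
*The constant $C$ depends only on $d$, the bounded set, and a bound on the shear functions of $W$.*

*Proof of Lemma A.2.* Fix $\eta>0$. Choose a ball $B$ and disjoint intervals $J_1,\dots,J_k$ of length at most $\eta$, such that $m$ has mass less than $\eta$ outside $B\times\bigcup J_c$. Choose their endpoints to avoid the atoms of the $t$-marginal of $m$.

Set $\chi_n(x)=c$ if $x\in B$ and $\log\rho_n(x)\in J_c$, and $\chi_n(x)=0$ otherwise. Define $\chi_n'$ in the same way from $b(B)$ and $\sigma_n$. Put $\lambda_0=0$ and $\lambda_c=e^{\inf J_c}$. Since $b$ preserves volume, both $\|\rho_n-\lambda_{\chi_n}\|_1$ and $\|\sigma_n-\lambda_{\chi'_n}\|_1$ are at most $\eta(1+\|m\|)+o(1)$.

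Let $\alpha_c(x)=1_B(x)\,m_x(J_c)$. Convergence of the lifts gives the weak-$*$ limits
$$1_{\chi_n=c}\rightharpoonup\alpha_c,\qquad1_{\chi_n'=c}\rightharpoonup\alpha_c\circ b^{-1}\qquad\text{in }L^\infty.$$

Put $\eta'=\eta/\max_c\lambda_c$. Rounding the base functions gives $\delta$-lattice mixers that converge uniformly to $b$ as $\delta\to0$. Choose one, $W$, whose functions are within $\varepsilon/2$ of the base and which satisfies
$$\sum_c\|\alpha_c-\alpha_c\circ b^{-1}\circ W\|_1\le\eta'.$$
Then choose $L\le\varepsilon/2$ with $L<\delta$ and $CL/\delta\le\eta'$.

The averages in Lemma A.6 converge pointwise as $n\to\infty$. They are uniformly bounded and have a common bounded support, so they converge in $L^1$. We obtain admissible $g_n$ with $|\{\chi'_n\circ g_n\ne\chi_n\}|\le3\eta'+o(1)$. Therefore
$$\|g_n\#\rho_n-\sigma_n\|_1=\|\rho_n-\sigma_n\circ g_n\|_1\le2\eta(1+\|m\|)+3\eta+o(1).$$
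A diagonal choice as $\eta\to0$ completes the proof. ∎

#### Proof of Lemma A.6

*Proof.* Let $s=L/M$, where $M$ is a large power of two. After changing the colorings on sets of arbitrarily small measure, we may assume that they are constant on the cubes $s(a+[0,1)^d)$. We call $a\in\mathbb Z^d$ the *label* of the cube. We identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$.

**Step 1: digits as registers.** Consider a discrete machine. Coordinate $j$ holds its label $a_j$ and some registers, which take values in finite abelian groups.

In a $\mathsf G$ stage, each coordinate $j\ge2$ adds amounts to the label and registers of coordinate $1$. These amounts are arbitrary functions of its own label and registers. In an $\mathsf S$ stage, coordinate $1$ does the same to the other coordinates. Each register will receive at most one addition per stage. Every stage also adds to the labels the displacement prescribed by the corresponding stage of $W$, divided by $s$.

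Real shears simulate this machine. Expand the fractional part of $x_j/s$ in a mixed radix. Use one digit for each cyclic factor of each register, and precede each such digit by a guard digit of a large radix $H$. Adding non-negative representatives at the correct place values performs the group additions. Each guard digit receives a carry of at most $1$ per stage.

The simulation is therefore exact unless some guard digit starts at $H-20$ or above. This exceptional set is an arbitrarily small fraction of each cube, since $H$ is chosen last. Under Lebesgue measure the registers are uniform and independent. Register operations change each shear function by less than $s$.

It remains to design the machine. Labels will receive extra displacements of at most $M-1$ per shear, so each shear function changes by at most $L$.

**Step 2: an independent displacement for every label.** Give coordinate $1$ a pointer $P\in\mathbb Z_Q^{d-1}$ and a table $Y:\mathbb Z_Q^d\to\mathbb Z_M^d$. Give coordinate $2$ a register $r\in\mathbb Z_M$. Let $\Gamma$ be the group of triples $y=(P,Y,r)$.

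On top of any three lattice stages $\mathsf{GSG}$, perform the following operations.

1. Each coordinate $j\ge2$ adds $a_j\bmod Q$ to its component of $P$.
2. Coordinate $1$ looks up $z=Y[a_1,P]$, using its current label and pointer. It adds $z_j$ to $a_j$ for $j\ge2$, and adds $z_1$ to $r$.
3. Coordinate $2$ adds $r$ to $a_1$.

Call $a$ *regular* if $s(a+[0,M)^d)$ lies in one $\delta$-cell. Lattice displacements preserve regularity. In every cell, at most a fraction $dL/\delta$ of the labels are irregular.

For a regular initial label $a$, the extra displacements do not change the lattice displacements. The final label is the lattice image of $a$ plus
$$\xi_a(y)=Y[c(a)+(0,P)]+re_1\ \in\mathbb Z_M^d,$$
where $c(a)$ is the label after the first stage. The map $c$ is injective. For a finite set $A$ of labels and large $Q$, different labels in $A$ thus use different table entries. Consequently,
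$$(\xi_a(y))_{a\in A}\text{ is uniform on }(\mathbb Z_M^d)^A\text{ when }y\text{ is uniform on }\Gamma.\tag{4}$$

**Step 3: an arbitrary permutation of $\Gamma$.** Let $\Pi$ be a permutation of $\Gamma$. We implement it in the fourteen middle stages, without reading the labels.

Give coordinate $1$ additional registers $r^*\in\mathbb Z_M$ and $X'\in\mathbb Z_N^\Gamma$. Give coordinate $2$ additional registers $v^*\in\Gamma$ and $X\in\mathbb Z_N^\Gamma$. Write $v=(P,Y,r^*)$, which is held entirely by coordinate $1$.

Let $\operatorname{top}(X)\in\Gamma$ be the position of the largest entry of $X$, with ties broken by a fixed rule. Let $\mathcal L_v$ be the automorphism of $\mathbb Z_N^\Gamma$ that moves the entry at position $w$ to position $\Pi(v+w)$. Define $V_\Pi$ by the following seven stages.

| Stage | Type | Operation |
|---|---|---|
| 1 | $\mathsf S$ | $r\leftarrow r-r^*$ |
| 2 | $\mathsf G$ | $r^*\leftarrow r^*+r$ |
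| 3 | $\mathsf G$ | $v\leftarrow v-\operatorname{top}(X)$ |
| 4 | $\mathsf S$ | $X\leftarrow X-\mathcal L_v^{-1}X'$ |
| 5 | $\mathsf G$ | $v\leftarrow v-v^*$ |
| 6 | $\mathsf S$ | $v^*\leftarrow v^*+v$ |
| 7 | $\mathsf G$ | $X'\leftarrow X'+\mathcal L_{v^*}X$ |

Let $y$ and $X_0$ be the initial values. After stage 2, $v=y$. After stage 3, $v$ has the value $v_0=y-\operatorname{top}(X_0)$. After stage 6, $v^*=v_0$. After stage 7, the initial content of $X'$ has cancelled, and $X'=\mathcal L_{v_0}X_0$.

Thus $\operatorname{top}(X')=\Pi(y)$ unless $X_0$ has a tie. Ties have probability at most $|\Gamma|^2/N$.

Now run $V_\Pi$ followed by $V_{\rm id}^{-1}$. Both preserve the uniform distribution on all registers. If neither the initial nor the final $X$ has a tie, the final triple $(P,Y,r)$ equals the intermediate value $\operatorname{top}(X')$, which is $\Pi(y)$. So these fourteen stages replace $y$ by $\Pi(y)$, except with probability at most $2|\Gamma|^2/N$. Meanwhile the labels move by a bijection $\beta$ determined by $W$.

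**Step 4: assembling the mixer.** Let $D$ be the construction of Step 2 on top of the inverse of the first three stages of $W$. Let $D'$ be that construction on top of the last three stages. Our machine runs $D^{-1}$, $V_\Pi$, $V_{\rm id}^{-1}$ and $D'$, in this order. Its stages have exactly the types of $\mathsf M$.

All operations are bijections. We may therefore count configurations by their label $a$ and register $y$ just after $D^{-1}$.

Displacements are bounded. Outside a bounded region, independent of $\delta,L,M$ and $Q$, both the incoming and the outgoing color are $0$. Let $A$ be the set of regular labels in that region. The irregular labels contribute measure at most $CL/\delta$.

For $a\in A$, let $\bar a$ be its lattice image under $D$. Write $\tilde\chi=\chi'\circ W$, and regard both colorings as functions of labels. Since $W$ translates each $\delta$-cell, the incoming and outgoing colors are
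$$\chi\big(\bar a+\xi_a(y)\big)\qquad\text{and}\qquad\tilde\chi\big(\bar a+\xi'_{\beta(a)}(\Pi y)\big),$$
where $\xi'$ is the displacement of $D'$.

For each $a$, choose a permutation $\pi_a$ of $\mathbb Z_M^d$ that makes $\tilde\chi(\bar a+\pi_a\xi)=\chi(\bar a+\xi)$ for as many $\xi$ as possible. The fraction of failures is the total variation distance between the two color distributions. It is at most
$$\sum_{c=1}^k\big|\operatorname{av}_L(1_{\chi=c}-1_{\tilde\chi=c})(s\bar a)\big|.\tag{5}$$

By (4), the two maps $y\mapsto(\pi_a\xi_a(y))_{a\in A}$ and $y\mapsto(\xi'_{\beta(a)}(y))_{a\in A}$ have fibers of equal size. Hence there is a single permutation $\Pi$ with
$$\xi'_{\beta(a)}(\Pi y)=\pi_a\xi_a(y)\qquad\text{for all }a\in A\text{ and }y\in\Gamma .$$
Use this $\Pi$, and sum (5) over $a$ with weight $s^d$. The averages in (5) are $O(1/L)$-Lipschitz with bounded support. The resulting Riemann sums therefore exceed the stated $L^1$ norms by at most $O(1/M)$. Choosing $M$, then $Q$, then $N$, and finally $H$ large makes all remaining errors less than $\eta$. ∎

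#### Proof of Lemma A.3

*Proof.* (i) Approximate $\rho$ in $L^1$ by step functions on rational boxes. Approximate each $h$, locally in measure, by admissible step functions on rational rectangles that take finitely many rational values. This is possible because $h^0$ is continuous. Then $\rho\circ G^{-1}$ is also approximated in $L^1$. By (F1) and closedness, it suffices to treat such step data.

Let $n$ be a multiple of all denominators, and use the admissible functions $s\mapsto h(s,\{ns\})$. Their displacements preserve $\{nx\}$. They therefore push $\rho^{(n)}$ exactly to $(\rho\circ G^{-1})^{(n)}$. Now apply (F4).

(ii) Take consecutive intervals $I_i\subset[0,1]$ of lengths $\ell_i$, starting at $0$. Let $\psi$ be the increasing homeomorphism of $[0,1]$ that has slope $e^{-\tau_i}$ on $I_i$ and is linear on the remaining interval. Then $\|\psi'-1\|_1\le4\gamma$.

By (F3), there is an extended density $\rho$ that realizes $m_i$ on $\{\omega_1\in I_i\}$ and vanishes elsewhere. Its pushforward $\tilde\rho$ under $\omega_1\mapsto\psi(\omega_1)$ has lift $\sum m_i^{\tau_i}$.

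As in (i), it suffices to prove $\hat\rho\rightsquigarrow\hat{\tilde\rho}$ when $\rho$ is a rational step function. Put $\psi_n(s)=(\lfloor ns\rfloor+\psi(\{ns\}))/n$. If $n$ is a multiple of all denominators, the stretch $\psi_n$ pushes $\rho^{(n)}$ to $\tilde\rho^{(n)}$.

Use $\varphi=\varphi^0\circ\psi_n$. Then $\varphi(0)=\varphi^0(0)$ and
$$\int_{-R}^R|\varphi'-(\varphi^0)'|\le8R\gamma\sup(\varphi^0)'+o(1).$$
This is admissible for large $n$ if $\gamma$ is small enough. The forward relation follows from (F4). The hypotheses are unchanged when $(m_i,\ell_i,\tau_i)$ is replaced by $(m_i^{\tau_i},\ell_ie^{-\tau_i},-\tau_i)$, which gives the reverse relation. ∎

#### Proof of Lemma A.4

*Proof.* Let $b$ be the base map of the routing block.

**Step 1: routes.** A *route from $x$ to $y$* assigns a displacement $c$ to each shear of the routing block, so that these displacements carry $x$ to $b(y)$. We require $|c-h^0(s)|\le\varepsilon/2$ whenever the coordinate $s$ read by that shear satisfies $|s|\le R+1$.

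There is $r>0$ such that a route exists whenever $|x-y|\le r$. Follow the base in the first stage. Correct coordinates $2,\dots,d$ in the second stage and coordinate $1$ in the third. The corrections are $O(|x-y|)$, because the base functions are Lipschitz.

A route also exists if $x$ lies outside a sufficiently large bounded set $B$ and $|b(y)_2|>R+1$. The first stage can arrange $|x_1|>R+1$: either some shear reads a coordinate outside $[-R-1,R+1]$ and is unrestricted, or $x_1$ is already large. The second stage is then unrestricted, and sets coordinates $2,\dots,d$ to their final values. The last shear that reads $x_2$ is then unrestricted, and sets coordinate $1$.

Running this argument backward, and enlarging $B$, gives a route whenever $y\notin B$ and $|x_2|>R+1$.

Partition a large cube containing $B$ into finitely many cubes of diameter at most $r/2$, which we call *hubs*. Take it large enough that on one hub both $|x_2|$ and $|b(x)_2|$ exceed $R+1$. Any two points $x,y\in\mathbb R^d$ are then joined by a chain of distinct hubs, in the following sense. There are routes from $x$ to every point of the first hub, from every point of each hub to every point of the next, and from every point of the last hub to $y$. The chain can be chosen to depend only on which hubs, if any, contain $x$ and $y$.

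**Step 2: a transport plan.** Put
$$n=(1-\gamma/8)(m_0\wedge m_1),\qquad\nu_i=m_i-n,\qquad\ell=\gamma/4 .$$
Then $\operatorname{occ}(n)\le e^{-\gamma}$, $\operatorname{occ}(\nu_i)\le\ell$ and $e^{-\gamma}+\ell<1$. The part $n$ will follow the base.

The $x$-marginal of $\nu_i$ is $\mu+\alpha_i$, where $\mu$ is the marginal of $(\gamma/8)(m_0\wedge m_1)$ and $\|\alpha_0\|=\|\alpha_1\|\le\delta$. For each hub $J$,
$$\mu(J)\ge\tfrac\gamma8\big(m^*(J\times\mathbb R)-2\delta\big).$$
Choose $\delta$ so small that this is at least $\delta$ for every hub.

Couple $\alpha_0$ and $\alpha_1$ arbitrarily. Replace each pair $(x,y)$ by the links $x\to X_1\to\dots\to X_k\to y$ along its chain, where $X_j$ has law $\mu$ conditioned on the $j$-th hub. In each hub this uses the same multiple of $\mu$ as a source and as a target, and that multiple has mass at most $\delta$. Couple the rest of $\mu$ with itself diagonally.

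This couples $\mu+\alpha_0$ with $\mu+\alpha_1$ using only pairs joined by routes. Adding the conditional laws of $t$ gives a coupling of $\nu_0$ at the entrance of the routing block with $b\nu_1$ at its exit.

In the unconstrained case, take $n=0$, $\nu_i=m_i$, $\ell=e^{-\gamma}$ and any coupling.

**Step 3: discretization.** Fix a small $\eta>0$. Restrict the coupling to a compact set, losing mass at most $\eta$. At both ends, spread each position uniformly over its grid cube of side $\eta$, and round $t$ up to a multiple of $\eta$.

We obtain finitely many pairs of states $c_i,c_i'$ of equal mass, uniform on $Q_i\times\{t_i\}$ and $Q_i'\times\{t_i'\}$. None of these operations increases occupancy, so $\sum c_i$ and $\sum c_i'$ have occupancy at most $\ell$. As $\eta\to0$, they converge to $\nu_0$ and $b\nu_1$.

For each $i$, some route carries a point of $Q_i$ into $Q_i'$. Adjust its last two stages by at most $\eta$ in each coordinate, so that its total displacement translates $Q_i$ onto $Q_i'$. Define each shear function to equal the adjusted displacement within $2\eta$ of the value read along the route, and to equal $h^0$ elsewhere. For small $\eta$, these functions are admissible. The resulting map $g_i$ translates $Q_i$ onto $Q_i'$.

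**Step 4: compress, adjust, move and expand.** For large $\lambda$, we claim that
$$n+\sum c_i\ \rightsquigarrow\ n+\sum c_i^{\lambda}\ \rightsquigarrow\ n+\sum c_i^{\lambda+t_i'-t_i}\ \rightsquigarrow\ bn+\sum(c_i')^{\lambda}\ \rightsquigarrow\ bn+\sum c_i' .$$
The four moves use $\mathsf T_2$, $\mathsf T_3$, the routing block and $\mathsf T_4$. The last two states are written at the exit of the routing block.

The first and fourth moves follow from Lemma A.3(ii) with two parts, of lengths $e^{-\gamma}$ and $\ell$. The second follows with length $e^{-\gamma}$ for $n$ and length $e^{-\lambda}$ for each other part. When $n=0$, we omit its part.

For the third move, partition $[0,1)$ into intervals $I_0,I_1,\dots$ of positive length, one for each part, with $|I_0|^d=e^{-\gamma}$. By (F3), realize $n$ on $I_0^d$ and the $i$-th part on $I_i^d$. This is possible for large $\lambda$. In Lemma A.3(i), use the base functions for $\omega\in I_0$ and the functions of $g_i$ for $\omega\in I_i$.

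By transitivity, the first state leads to the last. Letting $\eta\to0$ gives $m_0\rightsquigarrow m_1$. ∎

#### Proof of Lemma A.5

*Proof.* The second bound follows from the first, applied with a larger $K$ and a smaller $\eta$. Indeed, any state $m$ of mass one satisfies, for every $t_0$,
$$\|m-m^*\|\le2\,m^*\big((K\times(-\infty,t_0])^c\big)+2e^{t_0}|K|\operatorname{occ}\big(1_K(m-m^*)\big).$$

For the first bound, note that $\mathcal A$ convolves each histogram with $\gamma^{-1}e^{-\tau}1_{[\gamma,2\gamma]}(\tau)$. Convolution with a non-negative integrable function turns weak convergence into convergence in total variation. This follows from Scheffé's lemma for continuous compactly supported kernels, and by $L^1$ approximation in general.

If $\sigma\to0$ and $y_\sigma\to y$, then $(N'_\sigma\bar m)_{y_\sigma}\to\bar m_y$ weakly, because the histograms of $\bar m$ are weakly continuous. By compactness of $K$, we can fix $\sigma\le\varepsilon$ with
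$$\operatorname{occ}\big(1_K(\mathcal AN'_\sigma\bar m-m^*)\big)\le\eta/2 .$$

Now suppose that $\hat\rho_n\to\bar m$ at the output of the network. Let $y_n\to y$ at the entrance of the output block. For every $g\in C_c(\mathbb R)$,
$$\int g\,d(N'_\sigma\hat\rho_n)_{y_n}=\int K'_\sigma(x,y_n)\,g(t)e^{-t}\,d\hat\rho_n\longrightarrow\int g\,d(N'_\sigma\bar m)_y .$$
The histograms on the left have mass at most one, and their limit has mass one. The convergence is therefore weak, and after applying $\mathcal A$ it holds in total variation. By compactness again,
$$\operatorname{occ}\big(1_K(\mathcal AN'_\sigma\hat\rho_n-\mathcal AN'_\sigma\bar m)\big)\to0 .$$

Hence the first bound holds for every $\rho\in\mathcal D$ whose lift lies in some open weak neighborhood of $\bar m$. These densities form an open set by (F1). The set is non-empty by (F4), since approximating functions have mass tending to one and can be normalized. ∎

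### A.3 Proof of Theorem 3.2

Let $I=(0,1)^d$. Let $C_0(I)$ be the Banach space of continuous functions on $\mathbb R^d$ that vanish outside $I$.

Fix a non-zero Lipschitz function $\psi:\mathbb R^d\to[0,1]$ supported in $I$. For $r\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_r$ be the set of dyadic subcubes of $[0,1]^d$ of side $r$. Let $\psi_Q$ be the copy of $\psi$ rescaled to $Q$. At each scale the supports are disjoint, so
$$\sum_{Q\in\mathcal Q_r}|\psi_Q(y)-\psi_Q(y')|\le C|y-y'|/r.\tag{6}$$

Enumerate the open balls with rational center and radius. Let $\mathcal F_M$ be the set of measures $c\cdot g\#(q1_B)$ with the following properties.

- $c\in[0,M]$, and $B$ is one of the first $M$ balls.
- $g$ is a composition of at most $M$ maps of the form (2), each with at most $M$ terms. These maps need not be invertible.
- All matrices and vectors have norm at most $M$. All $h_i$ are $M$-Lipschitz and bounded by $M$.

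For $u\in C_0(I)$, a measure $\nu$ and a compact set $F\subset I$, put
$$\Delta_r(u,\nu,F)=\sum_{Q\in\mathcal Q_r,\ Q\cap F\ne\emptyset}\Big|\int\psi_Q\,(q+u)\,dx-\int\psi_Q\,d\nu\Big| .$$
Let $\mathcal Z_M$ be the set of $u$ such that $\sum_r\Delta_r(u,\nu,F)\le M$ for some $\nu\in\mathcal F_M$ and some $F$ with $|F|\ge1/M$.

**Lemma A.7.** *If $q+u=c\cdot f\#q$, with $c>0$ and $f$ as in Theorem 3.2, then $u\in\mathcal Z_M$ for some integer $M$.*

**Lemma A.8.** *Each $\mathcal Z_M$ is nowhere dense in $C_0(I)$.*

*Proof of Theorem 3.2.* By Baire's theorem, there are arbitrarily small $u\notin\bigcup_M\mathcal Z_M$. Since $q$ is bounded below on $I$, the density $p=(q+u)/\int(q+u)$ is positive and satisfies $|p/q-1|\le\epsilon$ for small $u$. By Lemma A.7, it is not of the form $f\#q$. ∎

#### Proof of Lemma A.7

*Proof.* We use Whitney's theorem (Federer, 1969, Theorem 3.1.16): an a.e. differentiable function on $\mathbb R^k$ agrees with a $C^1$ function outside a set of arbitrarily small measure.

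When $z\sim q$, the argument of every $h_i$ has an absolutely continuous law. This holds because the earlier layers are flows and each $B_i$ is onto. Hence $f$ is differentiable a.e. Moreover, replacing the $h_i$ by suitable $C^1$ functions gives a $C^1$ map $g$ that equals $f$ on a subset of $f^{-1}(I)$ of positive measure.

Wherever $f$ is differentiable, its derivative is invertible. Otherwise it would map balls of radius $r$ to sets of volume $o(r^d)$. That is impossible, since $q$ is continuous and positive and $f\#q$ is locally bounded. As $f^{-1}$ is continuous, it is then differentiable at the image point.

Choose a density point of $\{f=g\}\cap f^{-1}(I)$ at which $f$ is differentiable. There $J_g=J_f$, so $g$ is bi-Lipschitz on a rational ball $B$ containing that point. Cutting off the $C^1$ functions far away does not change $g$ on $B$. Thus $\nu=c\cdot g\#(q1_B)$ lies in $\mathcal F_M$ for large $M$.

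Differentiability and local boundedness give the following two bounds at almost every $z_0\in B$, with a constant depending on $z_0$:
$$|f(z)-f(z_0)|\le C|z-z_0|\quad(z\in B),\qquad|f^{-1}(y)-z_0|\le C|y-f(z_0)|\quad(y\in I).$$
Choose a compact set $E\subset B\cap\{f=g\}\cap f^{-1}(I)$ of positive measure on which one constant works. Put $F=f(E)=g(E)$ and $D(z)=\operatorname{dist}(z,E)$. Then $|F|>0$, and $|f-g|\le CD$ on $B$.

Suppose that $Q\in\mathcal Q_r$ meets $F$. If $\psi_Q(f(z))\ne0$, or if $z\in B$ and $\psi_Q(g(z))\ne0$, then $D(z)\le Cr$. For small $r$, this also forces $z\in B$. By (6), for all small $r$,
$$\Delta_r(u,\nu,F)\le C\int_B\frac{D(z)}r\,1\{D(z)\le Cr\}\,q(z)\,dz .$$
For each $z$, the sum of $r^{-1}D(z)1\{D(z)\le Cr\}$ over dyadic $r$ is a geometric series bounded by $2C$. Hence $\sum_r\Delta_r<\infty$, and $u\in\mathcal Z_M$ for large $M$. ∎

#### Proof of Lemma A.8

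*Proof.* Fix $M$ and $u_0\in C_0(I)$. Constants may depend on $M$, $d$ and $\psi$.

**Step 1: entropy.** In the definition of $\mathcal F_M$, the inputs to all layers stay in a fixed bounded set. On $B$, the map $g$ therefore depends in a Lipschitz way on the matrices, on the vectors, and on the functions $h_i$ in the uniform norm on a fixed ball.

Uniformly bounded $M$-Lipschitz functions on a ball of dimension at most $d-1$ have uniform $\eta$-nets of size $\exp(C\eta^{-(d-1)})$ (Kolmogorov and Tikhomirov, 1959). Take $\eta=r^{1+1/d}$ and apply (6). The vectors $(\int\psi_Q\,d\nu)_{Q\in\mathcal Q_r}$, for $\nu\in\mathcal F_M$, then have an $\ell^1$-net of radius $Cr^{1/d}$ and size $\exp(Cr^{-d+1/d})$.

**Step 2: a random perturbation.** Let $N$ be large. Let $\mathcal R$ be a set of $N$ dyadic scales, all sufficiently small in terms of $N$ and $M$. With independent $\omega_Q$ uniform on $[-1,1]$, put
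$$S=N^{-3/4}\sum_{r\in\mathcal R}\sum_{Q\in\mathcal Q_r}\omega_Q\psi_Q .$$

Fix $r\in\mathcal R$ and a net vector $v$, and condition on the variables of the other scales. For $Q\in\mathcal Q_r$,
$$\int\psi_Q\,(q+u_0+S)\,dx-v_Q=\|\psi\|_2^2\,N^{-3/4}r^d\,(\omega_Q-y_Q),$$
where the $y_Q$ are fixed numbers. The events $|\omega_Q-y_Q|\le1/(4M)$ are independent, and each has probability at most $1/(4M)$. By Hoeffding's inequality, more than $r^{-d}/(2M)$ of them occur with probability at most $\exp(-r^{-d}/(8M^2))$.

For small scales, a union bound shows that with probability at least $2/3$ this happens for no net vector and no $r\in\mathcal R$. Every $F$ with $|F|\ge1/M$ meets at least $r^{-d}/M$ cubes. Hence, for all such $F$, all $\nu\in\mathcal F_M$ and all $r\in\mathcal R$,
$$\Delta_r(u_0+S,\nu,F)\ge\frac{\|\psi\|_2^2}{8M^2}N^{-3/4}-Cr^{1/d}\ge c_0N^{-3/4},\tag{7}$$
where $c_0>0$ does not depend on $N$.

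**Step 3: truncation.** Let $\bar S\in C_0(I)$ be $S$ truncated to $[-N^{-1/8},N^{-1/8}]$. Each $S(x)$ is a sum of $N$ independent centered terms bounded by $N^{-3/4}$. Hoeffding's inequality gives
$$\mathbb E\|S-\bar S\|_1\le2N^{1/4}\exp(-N^{1/4}/2).$$
For large $N$, Markov's inequality shows that some outcome satisfies both (7) and $\|S-\bar S\|_1\le1/N$.

Each $\Delta_r$ is $1$-Lipschitz in $u$ for the $L^1$ norm. Thus every $u\in C_0(I)$ within $1/N$ of $u_0+\bar S$ satisfies
$$\sum_{r\in\mathcal R}\Delta_r(u,\nu,F)\ge c_0N^{1/4}-2>M$$
for all $\nu\in\mathcal F_M$ and all $F$ with $|F|\ge1/M$. This ball misses $\mathcal Z_M$, and its center is within $N^{-1/8}$ of $u_0$. Since $u_0$ is arbitrary and $N$ can be arbitrarily large, $\mathcal Z_M$ is nowhere dense. ∎
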